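# When Does Information Leakage Pay? Correlation Thresholds in Data Acquisition under Positive Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation lowers what an analyst must pay for a person's data, because part of it has already leaked through others. It also makes the purchased records redundant. We ask which effect wins when the analyst estimates a mean with a prescribed worst-case bias and variance. We measure privacy loss by explained variance, allow an unlimited pool of agents, and consider truthful, non-adaptive mechanisms that cannot threaten an agent with extra leakage.

For totally positive Gaussian data we find an exact threshold, for every regular cost distribution and over all estimators. If pairwise correlations are at most $\kappa/(1+\kappa^2)$, where $\kappa^2$ is the ratio of the highest to the lowest relevant virtual cost, then no correlation structure is cheaper than independence. For every larger bound, some structure is. With equal costs the threshold is $1/2$. It rises to $(\sqrt5-1)/2$ if the analyst may not buy noisy records. For attractive binary data and monotone additive estimators, with leakage and variance evaluated at a balanced law, we determine the threshold within a factor of two, and exactly when costs are equal.

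## 1 Introduction

A person who refuses to share her data may be exposed anyway, since the records of her relatives and friends predict her own. She then has less to protect and will sell for less. This is a leading explanation of the privacy paradox [1], and it suggests that correlation is good for whoever buys data.

Liao, Su, Ziani, Wierman and Huang [2] bring this idea to statistical estimation. They design a truthful mechanism that trades off worst-case bias and variance under a budget, and they argue that leakage can reduce the budget needed for an estimate of given quality. In their model, correlation enters through the agents' cost functions, while the variance is computed for independent records. Yet a record that can be predicted from the others may also add little to the estimate.

In this paper, *we let one joint distribution determine both the leakage and the variance, and ask whether the analyst still gains.*

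**Contributions.** We study the *price of precision*: the least product of budget and worst-case variance at a given worst-case bias. The analyst buys individual records, possibly with independent noise, before seeing any data. An agent's decision cannot change what is bought from the others. Our first three results concern Gaussian data with nonnegative partial correlations and regular costs.

First, we give a closed-form lower bound on the price for every bound $\rho$ on pairwise correlations (Theorem 1). It holds for all networks, budgets and estimators.

Second, we find the exact value of $\rho$ above which correlation can lower the price (Theorem 2). Below it, no network improves on independence, even if some of its records are almost free. The threshold is strictly smaller when noise is allowed, so offering privacy protection lets the analyst exploit weaker correlations.

Third, we measure the gain above the threshold when costs are publicly known. With equal costs, the price falls by exactly the factor $4\rho(1-\rho)$. With arbitrary public costs and $\rho\le1/2$, our lower bound is tight within a factor $(1+4\rho^2)^2$ (Propositions 1 and 2).

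Fourth, we treat binary data, as in [2], where inference about an agent is nonlinear. The result covers zero-field Ising ferromagnets on any graph and monotone additive estimators, with leakage and variance evaluated at the balanced law. For equal costs the threshold is again $1/2$. For unequal costs we locate it only within a factor of two (Theorem 3).

**Related Literature.** Roth and Schoenebeck [3] and Chen et al. [4] study unbiased estimation under a budget, and obtain selection probabilities inversely proportional to the square root of virtual cost. Chen and Zheng [5] allow bias, and Fallah et al. [6] optimize privacy noise. These papers have no leakage between agents. Our independent benchmark is attained by the square-root rule of [2–4].

We take our leakage measure, and the principle that an agent is paid for her marginal leakage, from Acemoglu et al. [1]. Their platform wants to predict individuals. Bergemann, Bonatti and Gan [7] observe that added noise can reduce acquisition costs. Ichihashi [8] characterizes the externalities that are best and worst for a firm learning a state. To our knowledge, earlier work gives neither a correlation threshold for the cost of estimating a mean nor a bound on that cost that is uniform over networks.

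On the technical side, we use standard properties of totally positive Gaussians [9], and the duality and mixing arguments of optimal design [10]. Our binary proof conditions on one signal at a time, as in Han's inequality and correlation rounding [11]. Smirnov [12] bounds the sum of fully conditioned covariances of totally positive bits from above. We need a lower bound on fully conditioned variances. The main new ingredients are inequality (6) and Lemma 5.

## 2 System Model

We keep the groups, linear privacy costs and monotone dependence of data on cost from [2], but derive the leakage functions from the data. We omit the participation benefit, and only purchased records leak.

### 2.1 Agent model

There are $I$ groups, with population shares $q_i>0$ and known cost distributions $F_i$. A *type* $t=(i,c)$ consists of a group and a cost. The analyst faces a finite pool of agents whose groups are known and whose costs are independent. Agent $k$ holds
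$$x_k=p(t_k)+\xi_k,\qquad \xi\sim N(0,\Sigma),$$
with $\xi$ independent of the types. The unknown function $p$ takes values in $[0,1]$ and is non-decreasing in cost within each group. The target is $\mu=\mathbb E\,p(t)$, where $t$ is drawn from the population.

**Assumption 1 (Regularity).** Each group is of one of two kinds. In a *private* group, $F_i$ has a positive density $f_i$ on a compact interval in $(0,\infty)$, and the virtual cost $\phi_i(c)=c+F_i(c)/f_i(c)$ has a continuous positive derivative. In a *public* group, $F_i$ is a point mass at some $c>0$, and $\phi_i(c)=c$.

We write $z(t)=\sqrt{\phi_i(c)}$ and $z_k=z(t_k)$.

### 2.2 Correlation strength

**Assumption 2 (Total positivity).** The matrix $\Sigma$ is known, is positive definite and has unit diagonal. The off-diagonal entries of $\Sigma^{-1}$ are nonpositive.

Thus a higher value for one agent never lowers the prediction for another, whatever else is known. In particular, $\Sigma$ has nonnegative entries [9]. For $0\le\rho<1$, let $\mathcal C_\rho$ be the set of such matrices, of any size, whose off-diagonal entries are at most $\rho$. An agent may have any number of neighbors, in any groups.

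### 2.3 Privacy cost

A *purchase* is a vector of reliabilities $\lambda_k\in[0,1]$. For $k\in S=\{j:\lambda_j>0\}$, the analyst sees $y_k=x_k+\eta_k$, where the $\eta_k\sim N(0,1/\lambda_k-1)$ are independent. The purchase is *exact* if every $\lambda_k$ is $0$ or $1$.

The leakage about agent $k$, with and without her own record, is
$$h_k=1-\operatorname{Var}\big(\xi_k\mid(\xi_j+\eta_j)_{j\in S}\big),\qquad g_k=1-\operatorname{Var}\big(\xi_k\mid(\xi_j+\eta_j)_{j\in S\setminus k}\big).$$
Her privacy cost is $c_kh_k$ if she joins and $c_kg_k$ otherwise. Learning the population function $p$ is not counted as a privacy loss. We call $\pi_k=h_k-g_k$ her *marginal leakage*.

## 3 Mechanism Design

### 3.1 Problem Statement

A mechanism maps the reported costs and a hidden random seed to a purchase and payments. An agent who stays out has $\lambda_k=0$ and receives nothing.

**Assumption 3 (No threats).** Given the other reports, the distribution of $(\lambda_j)_{j\ne k}$ does not depend on agent $k$'s report or on whether she joins.

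This is the finite counterpart of the non-atomic model in [2], where one agent cannot affect the leakage she suffers from others. Let $P_k(\tilde c)$ and $A_k(\tilde c)$ be her expected payment and expected marginal leakage when she reports $\tilde c$ and the others are truthful. Her gain from joining is then
$$P_k(\tilde c)-c_kA_k(\tilde c).$$
A mechanism is *feasible with budget $B$* if it satisfies Assumption 3, truthful reporting maximizes this gain and makes it nonnegative, and the expected total payment is at most $B$. Nonparticipants correspond to types with $A_k=P_k=0$.

**Definition 1 (Price of precision).** For $\theta\in(0,1]$, let
$$\Pi(\rho,\theta)=\inf\ B\cdot\sup_p\operatorname{Var}_p(\hat\mu).$$
The infimum is over all pools, all $\Sigma\in\mathcal C_\rho$, all budgets and feasible mechanisms, and all estimators of bounded variance with
$$\sup_p|\mathbb E_p\hat\mu-\mu|\le(1-\theta)/2. \tag{1}$$
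Define $\Pi^{\rm ex}$ in the same way, allowing only exact purchases.

The parameter $\theta$ plays the role of a participation rate. An analyst who ignores the costliest $1-\theta$ of the population, and imputes $1/2$ for them, has worst-case bias $(1-\theta)/2$. We do not require the analyst to proceed in this way. Since the pool is unrestricted, only the budget is scarce, as in the low-budget regime of [2].

### 3.2 Payment Function

The following is Myerson's lemma [13], with marginal leakage as the allocation.

**Lemma 1.** *A purchase rule satisfying Assumption 3 can be made feasible with budget $B$ if and only if every $A_k$ is non-increasing and*
$$B\ge\mathbb E\sum_kz_k^2\pi_k. \tag{2}$$

The cheapest payments are $P_k(c)=cA_k(c)+\int_c^{c_{\max}}A_k$, where $c_{\max}$ is the largest cost in the agent's group.

## 4 The Worst-Case Bias-Variance Trade-off under Correlation

Assumptions 1–3 are in force in Sections 4.1–4.3. Let $Q$ be the left-continuous quantile function of $z(t)$, and put
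$$\underline z=\min_t z(t),\qquad \bar z=Q(\theta),\qquad \kappa=\bar z/\underline z .$$

### 4.1 A lower bound for every network

For $W>0$, define the non-decreasing function
$$H_W(z)=\begin{cases}z,& z\le W,\\[2pt] \dfrac{2Wz^2}{z^2+W^2},& z>W.\end{cases}$$

**Theorem 1.** *For $0<\rho<1$,*
$$\Pi(\rho,\theta)\ge\Big(\int_0^\theta H_W(Q(\tau))\,d\tau\Big)^2,\qquad W=\underline z\cdot\begin{cases}\dfrac{1+\sqrt{1-4\rho^2}}{2\rho},&\rho\le\frac12,\\[6pt] \sqrt{(1-\rho)/\rho},&\rho\ge\frac12.\end{cases}$$

The proof is in Appendix A. When $\rho$ is small, $W$ is close to $\underline z/\rho$. The bound then discounts only the types whose virtual cost exceeds roughly $\rho^{-2}$ times the lowest one.

### 4.2 The threshold

Let $\rho^*=\kappa/(1+\kappa^2)$, and let $\rho^{\rm ex}$ be the smallest positive root of $2\rho-\rho^3=2\rho^*$. Then $\rho^*<\rho^{\rm ex}\le(\sqrt5-1)/2$.

**Theorem 2.** *For every $\theta\in(0,1]$ and $\rho\in[0,1)$:*

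1. $\Pi(0,\theta)=\Pi^{\rm ex}(0,\theta)=\big(\int_0^\theta Q\big)^2$.
2. $\Pi(\rho,\theta)<\Pi(0,\theta)$ *if and only if* $\rho>\rho^*$.
3. $\Pi^{\rm ex}(\rho,\theta)<\Pi(0,\theta)$ *if and only if* $\rho>\rho^{\rm ex}$.

The proof is in Appendix B. It shows that if any network in $\mathcal C_\rho$ helps the analyst, then so does one made of disjoint pairs and isolated agents.

Equal costs give $\rho^*=1/2$ and $\rho^{\rm ex}=(\sqrt5-1)/2$. Unbiased estimation with costs uniform on $[1,2]$ gives $\rho^*\approx0.433$ and $\rho^{\rm ex}\approx0.493$. Tolerating more bias can only reduce $\kappa$, and so can only raise the thresholds.

**Remark 1.** Nonnegative correlations cannot replace Assumption 2. Take an $m\times m$ array of independent standard normals, and give $2m$ agents its row and column sums, divided by $\sqrt m$. All correlations are $0$ or $1/m$, and the rows and the columns have the same total. After replacing $\Sigma$ by $(1-\delta)\Sigma+\delta\,\mathrm{Id}$, each record therefore has conditional variance at most $2m\delta$ given the rest. With one public group, the unbiased sample mean has variance at most $1$ and costs $O(m^2\delta)$, which tends to zero with $\delta$.

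### 4.3 The gain above the threshold

**Proposition 1.** *If all groups are public with the same cost $c$, then $\Pi(\rho,\theta)=4\rho(1-\rho)\,\theta^2c$ for $1/2\le\rho<1$.*

**Proposition 2.** *If all groups are public and $0<\rho\le1/2$, then*
$$\Pi(\rho,\theta)\le\Big(\int_0^\theta H_{\underline z/\rho}(Q(\tau))\,d\tau\Big)^2 .$$
*This is at most $(1+4\rho^2)^2$ times the bound of Theorem 1.*

Both proofs are in Appendix C. Since $H_W<2W$, Proposition 2 bounds the price by $4\theta^2\underline z^2/\rho^2$, however much the other groups value their privacy. The favorable network surrounds each expensive agent with cheap neighbors. Their records both expose her and cancel her noise.

### 4.4 Binary data

Now let $x_k\in\{0,1\}$, with conditional mean $p(t_k)$ given all types. A purchase assigns each agent a randomizer with finitely many outputs, applied independently to produce $y_k$ from $x_k$. A constant output means that she is not bought.

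An estimator is *monotone additive* if $\hat\mu=\sum_kf_k(y_k)$ and every slope
$$a_k=\mathbb E[f_k(y_k)\mid x_k=1]-\mathbb E[f_k(y_k)\mid x_k=0]$$
is nonnegative. The functions $f_k$ may depend on all reports and on the seed. Horvitz–Thompson and post-stratified estimators are examples.

**Definition 2.** A law on $\{0,1\}^n$ is *$\rho$-attractive* if, for all $j\ne k$,
$$0\le\operatorname{Cov}(x_j,x_k)\le\rho\operatorname{Var}(x_k)$$
holds after every normalizable reweighting by a product $\prod_{l\ne j,k}\psi_l(x_l)$ with $\psi_l\ge0$.

Every zero-field ferromagnetic Ising model with pairwise correlations at most $\rho$ is $\rho$-attractive. Indeed, reweighting adds external fields, so the lower bound is the FKG inequality. For the upper bound, Ding, Song and Sun [14, Theorem 1.1] prove that under arbitrary external fields, $\mathbb E[x_j\mid x_k=1]-\mathbb E[x_j\mid x_k=0]$ is at most its zero-field value. That value is the correlation.

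The bias of an additive estimator depends only on $p$, but leakage and variance depend on the whole law. We evaluate them at a *balanced* law $\nu$, under which $x$ is independent of the types and $p\equiv1/2$. Thus
$$\pi_k=4\,\mathbb E_\nu\big[\operatorname{Var}(x_k\mid y_{-k})-\operatorname{Var}(x_k\mid y)\big].$$
Let $\Pi^{\rm bin}(\rho,\theta)$ be the infimum of $4B\operatorname{Var}_\nu(\hat\mu)$ over pools, balanced $\rho$-attractive laws, feasible mechanisms, and monotone additive estimators satisfying (1). A lower bound on $\Pi^{\rm bin}$ applies to any worst case that includes $\nu$. An upper bound concerns $\nu$ only.

**Theorem 3.** *Under Assumptions 1 and 3, for $0<\rho\le1/2$,*
$$\Pi^{\rm bin}(\rho,\theta)\ge\Big(\int_0^\theta\min\{Q(\tau),\underline z/(2\rho)\}\,d\tau\Big)^2 .$$
*Moreover, $\Pi^{\rm bin}(\rho,\theta)$ equals $(\int_0^\theta Q)^2$ for $0\le\rho\le1/(2\kappa)$, and is strictly smaller for $\rho>\rho^*$.*

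The proof is in Appendix D. The two bounds on the threshold differ by less than a factor of two, and both equal $1/2$ when $\kappa=1$.

## 5 Concluding Remarks

Lower payments per record need not make an estimate cheaper. In our model, positive dependence helps the analyst only when some pair of agents is strongly correlated relative to the dispersion of costs. Local noise, often offered as a remedy for leakage, widens the range of correlations that the analyst can exploit.

Two questions remain open. We do not know whether the binary threshold equals $\rho^*$ when $\kappa>1$. With private costs, we know where the Gaussian price starts to fall, but not its exact value beyond that point.

## A Proof of Theorem 1

Fix a purchase. Let $K$ be the inverse covariance matrix of $(\xi_k+\eta_k)_{k\in S}$. Vectors and sums involving $K$ are indexed by $S$.

**Lemma 2.** *The off-diagonal entries of $K$ are nonpositive, and for $k\in S$,*
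$$K_{kk}g_k=\sum_{j\ne k}|K_{kj}|\Sigma_{kj},\qquad \pi_k=K_{kk}(1-g_k)^2. \tag{3}$$

*Proof.* Let $M$ be a precision matrix with nonpositive off-diagonal entries. Deleting coordinate $l$ replaces $M_{jk}$ by $M_{jk}-M_{jl}M_{lk}/M_{ll}$. Adding noise of variance $v$ to coordinate $l$ replaces it by $M_{jk}-vM_{jl}M_{lk}/(1+vM_{ll})$, which equals $M_{jl}/(1+vM_{ll})$ when $k=l$. Both operations preserve the signs, and together they lead from $\Sigma^{-1}$ to $K$.

The variables $\xi_k$ and $\xi_k+\eta_k$ have the same regression on the other signals, with coefficients $|K_{kj}|/K_{kk}$. Its covariance with $\xi_k$ is $g_k$, which gives the first identity. The residual of $\xi_k+\eta_k$ has variance $1/K_{kk}$ and covariance $1-g_k$ with $\xi_k$, which gives the second. ∎

**Lemma 3.** *Let $H$ be positive and non-decreasing. Put $u(t)=H(\min\{z(t),\bar z\})$ and $u_k=u(t_k)$. Suppose that every purchase of a feasible mechanism satisfies $u^\top Ku\le\sum_kz_k^2\pi_k$. Then every estimator satisfying (1), with worst-case variance $V$, has $BV\ge T^2$, where $T=\int_0^\theta H(Q(\tau))\,d\tau$.*

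*Proof.* Let $\bar u=H(\bar z)$, so that $\mathbb Eu=T+(1-\theta)\bar u$. By Assumption 1, the functions $p=vu$ with $0\le v\le1/\bar u$ are admissible. Let $m(v)$ be the mean of the estimator. Applying (1) at both endpoints gives
$$m(1/\bar u)-m(0)\ge \mathbb Eu/\bar u-(1-\theta)=T/\bar u .$$

The law of the types and the seed does not depend on $v$. Given them, the signals form a Gaussian shift family with Fisher information $u^\top Ku$, which is bounded for a fixed pool. By (2), the total information is at most $B$. The Cramér–Rao inequality gives $|m'(v)|\le\sqrt{VB}$, so $T\le\sqrt{VB}$. ∎

We now verify the hypothesis for $H=H_W$. Put $\zeta_k=\min\{z_k,\bar z\}$ and $w_k=\min\{\zeta_k,W\}$. On both branches of $H_W$ we have $u_k=2w_k\zeta_k^2/(\zeta_k^2+w_k^2)$. Hence
$$\zeta_k^2(1-g_k)^2-u_k^2+2u_kw_kg_k=\big(\zeta_k(1-g_k)-u_kw_k/\zeta_k\big)^2\ge0. \tag{4}$$

We also claim that, for all $j$ and $k$,
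$$\rho\,(w_j/u_k+w_k/u_j)\le1. \tag{5}$$
If $\rho\le1/2$, then $u_k\ge w_k$ and $w_k\in[\underline z,W]$. The left side is therefore at most $\rho(W/\underline z+\underline z/W)=1$. If $\rho\ge1/2$, then every $w_k$ equals $W$, and $W/u_k=(1+W^2/\zeta_k^2)/2\le1/(2\rho)$. This proves (5).

Using (3), (4), the bound $\Sigma_{jk}\le\rho$ and then (5), we obtain
$$\begin{aligned}\sum_kz_k^2\pi_k&\ge\sum_kK_{kk}u_k^2-2\sum_ku_kw_kK_{kk}g_k\\&\ge\sum_kK_{kk}u_k^2-2\rho\sum_{j<k}|K_{jk}|(u_jw_j+u_kw_k)\\&\ge\sum_kK_{kk}u_k^2-2\sum_{j<k}|K_{jk}|u_ju_k=u^\top Ku.\end{aligned} \tag{6}$$
Lemma 3 completes the proof. ∎

## B Proof of Theorem 2

The classes $\mathcal C_\rho$ are nested and $\Pi\le\Pi^{\rm ex}$. It therefore suffices to prove the lower bound $(\int_0^\theta Q)^2$ at each threshold, to match it at $\rho=0$ with exact purchases, and to beat it above each threshold.

**Lower bounds.** At $\rho=\rho^*$ we have $W=\kappa\underline z=\bar z$, so Theorem 1 gives the bound.

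Now take $\rho=\rho^{\rm ex}$ and an exact purchase. For distinct $j,k\in S$ we have $g_k\ge\Sigma_{kj}^2$. The function $2r-r^3$ increases on $[0,\rho^{\rm ex}]$, so (3) gives
$$\pi_k=K_{kk}-\sum_{j\ne k}|K_{kj}|\Sigma_{kj}(2-g_k)\ge K_{kk}-2\rho^*\sum_{j\ne k}|K_{kj}|.$$
Since $\zeta_j/\zeta_k\in[1/\kappa,\kappa]$, we have $\rho^*(\zeta_j^2+\zeta_k^2)\le\zeta_j\zeta_k$. It follows that $\sum_k\zeta_k^2\pi_k\ge\zeta^\top K\zeta$. Apply Lemma 3 with $H(z)=z$.

**From designs to estimators.** Let $\omega(t)$ equal $1$ where $z<\bar z$ and $0$ where $z>\bar z$. Where $z=\bar z$, let it be a constant in $[0,1]$ chosen so that $\mathbb E\omega=\theta$. Then $\mathbb E[\omega z]=\int_0^\theta Q$.

A *design* consists of a pool with $\Sigma\in\mathcal C_\rho$, a purchase rule, and bounded coefficients $a_k$ that depend on the types and the seed and vanish outside $S$. We require that each $\lambda_k$ depend only on $t_k$ and the seed, that each $A_k$ be non-increasing, and that
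$$\mathbb E\sum_ka_kf(t_k)=\mathbb E[\omega f]\quad\text{for all bounded } f. \tag{7}$$
Such a rule satisfies Assumption 3. Put $B_0=\mathbb E\sum_k z_k^2\pi_k$ and $V_0=\mathbb E\big(\sum_k a_k(\xi_k+\eta_k)\big)^2$.

**Lemma 4.** *Every design gives $\Pi(\rho,\theta)\le B_0V_0$. If its purchases are exact, the same holds for $\Pi^{\rm ex}$.*

*Proof.* Fix $\delta>0$. Buy a pilot sample of independent agents exactly, and form an estimate $\hat p$ with $\mathbb E\|\hat p-p\|^2\le\delta$ for every $p$, in the population $L^2$ norm. Clipped cell averages achieve this. Indeed, if each private group is cut into $m$ equally likely intervals, monotonicity bounds the squared approximation error by $1/m$, and the sampling error vanishes uniformly as the pilot grows.

Also run $N$ independent copies of the design, and set
$$\hat\mu=\frac{1-\theta}2+\mathbb E_t[\omega\hat p]+\frac1N\sum_{\text{copies}}\sum_ka_k\big(y_k-\hat p(t_k)\big).$$
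By (7), its mean given the pilot is $(1-\theta)/2+\mathbb E[\omega p]$, so (1) holds. Its variance is at most $(V_0+C\delta)/N$, where $C$ depends only on the design. By Lemma 1, the budget is $NB_0$ plus the cost of the pilot. Let $N\to\infty$ and then $\delta\to0$. ∎

**One pair.** If a single agent is bought, then $z^\top Kz=z_k^2\pi_k=\lambda_kz_k^2$. If two agents with correlation $r$ are bought with the same reliability $\lambda$, then
$$K=\frac{\lambda}{1-\lambda^2r^2}\begin{pmatrix}1&-\lambda r\\-\lambda r&1\end{pmatrix},\qquad\pi_1=\pi_2=\frac{\lambda(1-\lambda r^2)^2}{1-\lambda^2r^2}. \tag{8}$$
Therefore
$$\Delta:=z^\top Kz-\sum_kz_k^2\pi_k=\frac{r\lambda^2\big[(2r-\lambda r^3)(z_1^2+z_2^2)-2z_1z_2\big]}{1-\lambda^2r^2}.$$

At $(z_1,z_2)=(\underline z,\bar z)$, this is positive when $2r-\lambda r^3>2\rho^*$. If $\rho>\rho^*$, take $r=\rho$ and $\lambda$ small. For exact purchases and $\rho>\rho^{\rm ex}$, take $\lambda=1$ and $r\le\rho$ slightly above $\rho^{\rm ex}$.

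Both $\underline z$ and $\bar z$ lie in the support of $z$ under the population measure weighted by $\omega$. We can thus choose groups for agents 1 and 2, and nonzero functions $b_1,b_2$ of their costs with values in $[0,1]$, such that $\omega>0$ and $\Delta>0$ on their supports. For a public group, take $b_k=1$. For a private group, take a smooth bump supported on an interior interval where $z<\bar z$.

**A truthful design.** Add one independent agent from each group, for a total of $n=I+2$ agents. For agent $k$ in group $i$, let $\gamma_k$ be $q_i$ divided by the number of these agents in group $i$. The seed selects one of the following actions.

- With probability $\varepsilon$, each $k\in\{1,2\}$ is bought with reliability $\lambda$, independently with probability $b_k(c_k)$.
- With probability $1/(2n)$ for each $k$, only agent $k$ is considered. She is bought exactly with probability $\psi_k(c_k)$, defined below.
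- Otherwise nothing is bought.

Let $\tilde a=Kz$ on $S$ and $\tilde a=0$ elsewhere. Let $e_k(c)$ and $d_k(c)$ be the means of $\tilde a_k$ and $\pi_k$, given $c_k=c$ and the first action. They are zero for $k>2$. For $k\le2$, they vanish outside the support of $b_k$, and they are continuously differentiable if the group is private. Set
$$\alpha=\frac{\underline z}{4n},\qquad\psi_k=\frac{2n(\alpha\gamma_k\omega-\varepsilon e_k)}{z},\qquad a=\tilde a/\alpha .$$

For small $\varepsilon$ we have $0\le\psi_k\le1$, because $\omega$ is a positive constant on the support of $b_k$. By construction $\mathbb E[a_k\mid c_k]=\gamma_k\omega$, which gives (7). Moreover,
$$A_k=\alpha\gamma_k\omega/z+\varepsilon(d_k-e_k/z).$$
The first term is non-increasing. In a private group, its derivative is negative and bounded away from zero on the support of $b_k$. Hence $A_k$ is non-increasing for small $\varepsilon$.

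Taking $f=z$ in (7) gives $\mathbb E[z^\top Kz]=\alpha\,\mathbb E[\omega z]$. Consequently,
$$V_0=\mathbb E[\omega z]/\alpha,\qquad B_0=\alpha\,\mathbb E[\omega z]-\varepsilon\,\mathbb E[b_1b_2\Delta].$$
For small $\varepsilon>0$ this yields $B_0V_0<(\int_0^\theta Q)^2$. For $\varepsilon=r=0$ it yields equality, with independent agents and exact purchases. Lemma 4 completes the proof. ∎

## C Proofs of Propositions 1 and 2

**Proposition 1.** Theorem 1 gives the lower bound, since $H_W(\sqrt c)=2\sqrt{\rho(1-\rho)c}$. The case $\rho=1/2$ follows from Theorem 2.

For $\rho>1/2$, take one pair with correlation $\rho$ from each group. With probability $q_i$, buy the pair from group $i$ with reliability $\lambda=(2\rho-1)/\rho^2$ and coefficients $\theta/2$. Here $\omega\equiv\theta$, so (7) holds. We have $V_0=\theta^2(1+\lambda\rho)/(2\lambda)$, and (8) gives
$$B_0V_0=\theta^2c\,\frac{(1-\lambda\rho^2)^2}{1-\lambda\rho}=4\rho(1-\rho)\,\theta^2c .$$
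Apply Lemma 4. ∎

**Proposition 2.** An *experiment* $e$ is a fixed purchase from its own independent pool, together with a linear statistic. Let $B_e$ be its cost and $V_e$ its variance, and put $R_e=\sqrt{B_eV_e}$.

Suppose that $\mathbb E[\omega p]$ is a combination of the means of finitely many experiments, with coefficients $\gamma_e>0$. Run experiment $e$ with probability $s_e\propto\gamma_e\sqrt{V_e/B_e}$, and multiply its statistic by $\gamma_e/s_e$. This is a design with $B_0V_0=(\sum_e\gamma_eR_e)^2$.

Put $U=\underline z/\rho$. It now suffices to represent the mean $p_i$ of each group, whose cost is $z^2$, by a combination with $\sum_e\gamma_eR_e\le H_U(z)$. If $z\le U$, buy one agent exactly, for which $R=z$.

If $z>U$, put
$$g=\frac{z^2-U^2}{z^2+U^2},\qquad u=H_U(z)=U(1+g),\qquad\ell=\frac g{1-g},\qquad m=\frac{\ell g}{1+g}.$$
Take a center $0$ from group $i$ and $M$ leaves from a cheapest group, whose mean we denote by $p_*$. Let $\xi_j=\rho\xi_0+\sqrt{1-\rho^2}\,\xi_j'$, with independent standard normals $\xi'_j$. This star belongs to $\mathcal C_\rho$.

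Buy the center exactly. Buy the leaves with a common noise level such that their average signal $\bar y$ has variance $\rho^2/\ell$ given $\xi_0$. This is possible for large $M$. The center has marginal leakage $1/(1+\ell)=1-g$, and each leaf has marginal leakage $(1-\rho^2)^2\ell/(M\rho^2)$. The cost is therefore at most
$$z^2(1-g)+U^2\ell=U^2(1+g+\ell)=u^2(1+m^2/\ell).$$

The statistic $(1+m)y_0-(m/\rho)\bar y$ has mean $(1+m)p_i-(m/\rho)p_*$ and variance $1+m^2/\ell$. Thus
$$R\le u(1+m^2/\ell)=u+mUg.$$
Add $m/\rho$ times the experiment that buys one cheapest agent exactly, and divide by $1+m$. This represents $p_i$ with total at most $(u+mUg+mU)/(1+m)=u$, as required.

Finally, $H_U(z)=(U/W)H_W(zW/U)\le(U/W)H_W(z)$, and $U/W=2/(1+\sqrt{1-4\rho^2})\le1+4\rho^2$. ∎

## D Proof of Theorem 3

The following inequality replaces (6). It allows arbitrary marginals, which the induction needs.

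**Lemma 5.** *Let $x\in\{0,1\}^n$ be $\rho$-attractive, and let $y$ be obtained from $x$ by independent randomizers. Put $v_k=\operatorname{Var}x_k$ and*
$$\delta_k=\mathbb E\big[\operatorname{Var}(x_k\mid y_{-k})-\operatorname{Var}(x_k\mid y)\big].$$
*Let $u_k>0$ satisfy $u_k\ge2\rho u_j$ for all $j\ne k$. Then every $f=\sum_kf_k(y_k)$ with slopes $a_k\ge0$ satisfies*
$$2\sum_ka_ku_kv_k-\operatorname{Var}f\le\sum_ku_k^2\delta_k. \tag{9}$$

*Proof.* Put $m_k=\mathbb E[x_k\mid y_k]$ and $\sigma_k^2=\operatorname{Var}m_k$. Note that $\operatorname{Cov}(f_k,m_k)=\operatorname{Cov}(f_k,x_k)=a_kv_k$.

We use induction on $n$. For $n=1$, (9) says that $\operatorname{Var}(f_1-u_1m_1)\ge0$. Let $n\ge2$. A constant coordinate only adds independent noise to $f$ and can be deleted, so assume that every $v_k>0$. Define
$$\beta_{jk}=\operatorname{Cov}(x_j,x_k)/v_k\in[0,\rho],\qquad b_k=\sum_{j\ne k}a_j\beta_{jk}\ge0 .$$
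Since $\operatorname{Cov}(f_j,f_k)=a_ja_k\operatorname{Cov}(x_j,x_k)$ for $j\ne k$,
$$\operatorname{Var}f=\sum_k(\operatorname{Var}f_k+a_kv_kb_k). \tag{10}$$
Because $x_k$ is binary, $\mathbb E[x_j\mid x_k]$ is affine with slope $\beta_{jk}$. Hence
$$\mathbb E[f\mid y_k]=f_k+b_km_k+\text{const},\qquad\mathbb E\operatorname{Var}(x_j\mid y_k)=v_j-\beta_{jk}^2\sigma_k^2 . \tag{11}$$

By (10), $\operatorname{Var}f\ge\sum_k\operatorname{Var}f_k$. The left side of (9) therefore attains its maximum $J$ on the closed finite-dimensional cone of centered $f_k$ with nonnegative slopes. Let $f$ be a maximizer. Optimality under scaling gives
$$J=\operatorname{Var}f=\sum_ka_ku_kv_k .$$

The function $m_k$ has slope $\sigma_k^2/v_k\ge0$, so we may add a small positive multiple of it to $f_k$. Optimality in this direction gives
$$a_kv_k+b_k\sigma_k^2=\operatorname{Cov}(f,m_k)\ge u_k\sigma_k^2 .$$
Together with (10) and (11), this yields
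$$\sum_k\operatorname{Var}\mathbb E[f\mid y_k]=J+\sum_kb_k(a_kv_k+b_k\sigma_k^2)\ge J+\sum_ku_kb_k\sigma_k^2 . \tag{12}$$

Conditioning on $y_k$ reweights the law by a function of $x_k$, so the remaining $n-1$ coordinates are still $\rho$-attractive. Apply the induction hypothesis to $f-f_k$, and average over $y_k$. The conditional versions of $\delta_j$ average to $\delta_j$, so (11) gives
$$\sum_{j\ne k}u_j^2\delta_j\ge2\sum_{j\ne k}a_ju_j(v_j-\beta_{jk}^2\sigma_k^2)-J+\operatorname{Var}\mathbb E[f\mid y_k].$$
Summing over $k$ and using (12), we obtain
$$(n-1)\sum_ju_j^2\delta_j\ge(n-1)J+\sum_k\sigma_k^2\sum_{j\ne k}a_j\beta_{jk}(u_k-2u_j\beta_{jk}).$$
Every term in the last sum is nonnegative, which proves (9). ∎

**Lower bound.** Let $\bar u=\min\{\bar z,\underline z/(2\rho)\}$ and $u(t)=\min\{z(t),\bar u\}$. Then $u_k\ge\underline z\ge2\rho u_j$ for all $j,k$. Let $T$ be the integral in the theorem, so that $\mathbb Eu=T+(1-\theta)\bar u$.

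Applying (1) at $p=0$ and at $p=u/\bar u$ gives $\mathbb E\sum_ka_ku_k\ge T$. Under $\nu$, condition on the types and the seed, and apply Lemma 5 to $s\hat\mu$ for a scalar $s>0$. Here $v_k=1/4$ and $\delta_k=\pi_k/4$. Averaging and using (2), we get
$$2sT-4s^2\operatorname{Var}_\nu(\hat\mu)\le B\quad\text{for all }s>0 .$$
Hence $4B\operatorname{Var}_\nu(\hat\mu)\ge T^2$. For $0<\rho\le1/(2\kappa)$ we have $T=\int_0^\theta Q$. The case $\rho=0$ follows because the classes are nested.

**Upper bounds.** Use the design of Appendix B, with $\lambda\le1/\kappa$. Let the $\xi_k=2x_k-1$ be balanced signs under $\nu$. Give $\xi_1$ and $\xi_2$ correlation $r$, and make all the others independent. This law is $r$-attractive.

Implement reliability $\lambda$ by keeping the sign $\xi_k$ with probability $(1+\sqrt\lambda)/2$, flipping it otherwise, and dividing by $\sqrt\lambda$. Then $\mathbb E[y_k\mid\xi_k]=\xi_k$, and all covariances under $\nu$ agree with the Gaussian ones. At most two agents are bought at once. By sign symmetry, each posterior mean is an odd function of at most two signs, so it is linear. The marginal leakages therefore agree with the Gaussian ones as well.

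Set $\hat\mu=\frac12+\frac12\sum_ka_ky_k$. Its slopes are the $a_k$, which are nonnegative by (8) because $\lambda\le1/\kappa$. By (7), its mean is $(1-\theta)/2+\mathbb E[\omega p]$, so (1) holds. Finally, $4\operatorname{Var}_\nu(\hat\mu)=V_0$.

Thus $\Pi^{\rm bin}\le B_0V_0$. By Appendix B, this product equals $(\int_0^\theta Q)^2$ for $\varepsilon=r=0$, and can be made strictly smaller whenever $\rho>\rho^*$. ∎
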